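# Toppling of stability hierarchy in non-gradient random flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela and Khoruzhenko found that in a random energy landscape in $N\gg1$ dimensions the most probable instability index, in the annealed sense, leaves zero continuously as the confinement $m$ crosses $1$ in a window of width $N^{-1/2}$. They suggested that non-gradient random flows may behave alike. We determine how far this is true for isotropic Gaussian flows with a fixed degree of potentiality $0<\tau<1$. For $\tau\ne1/3$ the toppling takes place outside that window, at an explicit distance of order $\sqrt{\ln N/N}$ from $m=1$. For $\tau<1/3$ it occurs in the simple phase and is gradual. For $\tau>1/3$ it occurs in the complex phase, and the most probable index jumps from $0$ to order $N^{1/4}(\ln N)^{3/4}$. For $\tau<1/15$ we prove that the quenched index distribution topples at the same point. The proofs rest on an exact representation of the real parts of the eigenvalues of a real elliptic Gaussian matrix by Brownian particles which start from a GOE spectrum and bind in pairs.

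## 1. Introduction

Large ecosystems and neural networks are often modelled by differential equations with random interactions. Since the work of May [1], a basic question about such systems has been how many equilibria they have and how unstable these are. Instability is measured by the index $k$, the number of unstable directions.

For gradient descent in a confined Gaussian landscape, the mean number of equilibria changes from one to exponentially many as the confinement $m$ decreases through $1$ [2]. Fyodorov and Nadal [3] counted the minima near this threshold. Grela and Khoruzhenko [4] counted every index. They found that for $m=1+\delta/\sqrt N$ the most populated index, in units of $N^{1/4}$, is $0$ for $\delta>0$ and $\frac{4\sqrt2}{3\pi}|\delta|^{3/2}$ for $\delta<0$. They called this change the toppling of stability hierarchy.

Interactions in applications are rarely symmetric, and [4] closes by asking about non-gradient flows. The obstacle identified there is the lack of an exact relation like the one that links index $k$ to the $(k+1)$-st eigenvalue of the Gaussian Orthogonal Ensemble (GOE).

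For non-gradient flows, Fyodorov and Khoruzhenko [5] found the mean total number of equilibria, including its crossover at the threshold. Ben Arous, Fyodorov and Khoruzhenko [6] resolved the count by index using large deviations. Their result for the left tail of the crossover has the same form as in the gradient case, which motivated the expectation in [4]. Garcia [7] and Kivimae [8] treated related models on the sphere. Recently Lacroix-A-Chez-Toine, Le Doussal and Ros [9] computed the quenched complexity at extensive index by the replica method. Exponential growth rates cannot locate the toppling, because the competing populations differ only by powers of $N$.

In this work we supply the missing relation and use it to find the mean population of each individual index near the threshold, up to a factor $1+o(1)$. The result marks a limit to the universality of the scenario of [4]. Among non-gradient flows with fixed $0<\tau<1$, toppling at $\delta=0$ survives only at $\tau=1/3$.

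Two lines of work in random matrix theory are close to ours. The scale $\sqrt{\ln N/N}$ and the Poisson statistics of the rightmost eigenvalues are known for complex elliptic matrices [10] and for real Ginibre matrices [11]. The real eigenvalues of Ginibre matrices have the same scaling limits as annihilating Brownian motions, in the bulk [12] and at the edge [13]. Theorem 1 below is a finite-dimensional version of this correspondence which also accounts for the complex eigenvalues.

## 2. Main results

We consider the model of [5, 6],
$$\dot{\mathbf x}=-m\mathbf x+\mathbf F(\mathbf x),\qquad \mathbf x\in\mathbb R^N,\quad m>0. \tag{1}$$
Here $\mathbf F$ is a smooth, centred, homogeneous and isotropic Gaussian vector field, normalised so that
$$\langle\partial_jF_i\,\partial_lF_k\rangle=\tfrac1N\big[\delta_{ik}\delta_{jl}+\tau(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})\big]. \tag{2}$$
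Gradient flows have $\tau=1$. Throughout, $\tau\in(0,1)$ is fixed.

### 2.1. Populations of equilibria

Let $\mathcal N_k$ be the number of equilibria at which the Jacobian has exactly $k$ eigenvalues with positive real part, and let $\mathcal N_{\rm eq}=\sum_k\mathcal N_k$. As in [4], the annealed and quenched distributions of the index are
$$p_k=\langle\mathcal N_k\rangle/\langle\mathcal N_{\rm eq}\rangle,\qquad q_k=\langle\mathcal N_k/\mathcal N_{\rm eq}\rangle .$$
We write $k_{\max}$ for any index that maximises $p_k$.

Let $X_n$ be the $n\times n$ real elliptic matrix. Its entries are centred Gaussians with $\langle X_{ij}X_{kl}\rangle=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$. The Kac–Rice formula gives [5, 6]
$$\langle\mathcal N_k\rangle=(m\sqrt N)^{-N}\big\langle|\det(x-X_N)|\,\mathbf 1\{K(x)=k\}\big\rangle. \tag{3}$$
Here $x$ is an independent Gaussian variable with mean $m\sqrt N$ and variance $\tau$, and $K(x)$ counts the eigenvalues of $X_N$ with real part greater than $x$.

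Now place $n$ particles at the points $y_1>\dots>y_n$ of a GOE spectrum, with density proportional to
$$\prod_{i<j}(y_i-y_j)\prod_i e^{-y_i^2/(1+\tau)^2}. \tag{4}$$
Give each particle an independent standard Brownian motion. A free particle, or *monomer*, follows its Brownian motion. When two monomers meet they bind into a *dimer*, which from then on follows the average of their two Brownian motions and interacts with nothing. Monomers have mass one and dimers have mass two. Stop the system at time
$$\sigma^2=(1-\tau^2)/2 .$$

**Theorem 1.** *For every $n$, the positions of the monomers and of the dimers have the same joint law as the real eigenvalues of $X_n$ and the real parts of its conjugate pairs. Moreover, with $n=N+1$,*
$$\langle\mathcal N_k\rangle=D_Ne^{N\Sigma(m)}\Big\langle\sum_{\text{monomers }x}e^{-\frac{(x-(1+\tau)m\sqrt N)^2}{2\tau(1+\tau)}}\,\mathbf 1\{\text{the mass to the right of }x\text{ is }k\}\Big\rangle, \tag{5}$$
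*where $\Sigma(m)=\frac{m^2-1}2-\ln m$ and $D_N=\sqrt{\frac{1+\tau}{\pi\tau}}\big(\frac{2e}N\big)^{N/2}\Gamma\big(\frac{N+1}2\big)$.*

At $\tau=1$ no time elapses, and (5) becomes the relation on which [4] is based.

### 2.2. Index distribution near the threshold

Put
$$m=1+\frac{\delta}{\sqrt N},\qquad \alpha=\frac{1-\tau}{2\tau},\qquad \gamma=\sqrt{\frac{1-\tau}{2(1+\tau)}},\qquad \ell=\tfrac12\sqrt{\ln N},$$
so that $e^{\ell^2}=N^{1/4}$. With $\varphi$ the standard normal density, define
$$w(u)=e^{-\frac\alpha2(u-\delta/\gamma)^2},\qquad \rho_1(u)=\frac14\iint_{u<v<v'}(v'-v)\varphi(v)\varphi(v')\,dv\,dv',\qquad \rho_0=\rho_1+\frac\varphi2,$$
$$\Lambda(u)=\frac{(2\gamma)^{3/2}}{4\pi}\int_0^\infty\sqrt v\,\operatorname{erfc}(u+v)\,dv,\qquad \Lambda_N=N^{1/4}\Lambda,\qquad \Pi_j(\lambda)=\frac{\lambda^je^{-\lambda}}{j!}.$$

**Theorem 2.** *Fix $A,B>0$ and write $k=2j+\epsilon$ with $\epsilon\in\{0,1\}$. As $N\to\infty$, uniformly in $|\delta|\le A\ell$ and $0\le k\le BN^{1/4}\ell^{3/2}$,*
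$$\langle\mathcal N_k\rangle\sim\sqrt{\tfrac{2(1+\tau)}\tau}\,e^{\delta^2}J_k,\qquad J_k=\int w(u)\rho_\epsilon(u)\,\Pi_j(\Lambda_N(u))\,du, \tag{6}$$
$$\langle\mathcal N_{\rm eq}\rangle\sim\sqrt{\tfrac{2(1+\tau)}\tau}\,e^{\delta^2}\int w\,(\rho_0+\rho_1)\,du. \tag{7}$$
*Given $A$ and $D$, one can choose $B$ so that $p_k\le N^{-D}$ for all larger $k$ and all large $N$.*

For fixed $\delta$, the total count (7) is due to [5].

### 2.3. Toppling of stability hierarchy

The toppling is seen on the scale
$$m=1+\frac\gamma2\big(\xi+o(1)\big)\sqrt{\frac{\ln N}N},\qquad\text{that is,}\quad \frac{\delta}{\gamma\ell}\to\xi\in\mathbb R. \tag{8}$$
Its position is
$$\xi_c=\begin{cases}1-\alpha^{-1}=\dfrac{1-3\tau}{1-\tau},&\tau\le1/3,\\[2mm] 1-\alpha^{-1/2}=1-\sqrt{\dfrac{2\tau}{1-\tau}},&\tau\ge1/3.\end{cases}$$
Thus $\xi_c$ is positive for $\tau<1/3$ and negative for $\tau>1/3$.

**Theorem 3.** *In the scaling (8) the following hold.*

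*a) If $\xi>\xi_c$, then $\limsup_N\max_{k\ge1}p_k/p_0<1$. In particular $k_{\max}=0$ for large $N$.*

*b) If $0\le\xi<\xi_c$, which requires $\tau<1/3$, then $k_{\max}=N^{\frac14(1-\xi^2/\xi_c^2)+o(1)}$.*

*c) If $\xi<\min(0,\xi_c)$, then $k_{\max}\sim\frac{4\sqrt2}{3\pi}|\delta|^{3/2}N^{1/4}$.*

*d) If $\beta=\frac12[1+\alpha(1-\xi)]$ is positive, then for every fixed $j\ge0$*
$$\frac{p_{2j}}{p_0}\to\frac{\Gamma(j+\beta)}{j!\,\Gamma(\beta)},\qquad \frac{p_{2j+1}}{p_0}=N^{-1/8+o(1)}.$$

For $\tau<1/3$ the most probable index passes through every power of $N$ between $N^0$ and $N^{1/4}$. For $\tau>1/3$ region b) is absent, and the index jumps at $\xi_c$ from $0$ to order $N^{1/4}(\ln N)^{3/4}$.

Part d) shows that the gradient ordering $p_0>p_1>p_2>\dots$ fails even before the toppling. For $0<\beta<1$ the small even indices are ordered, but $p_1\ll p_2$.

### 2.4. Extent of universality of the toppling mechanism

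The next statement concerns the window studied in [4].

**Corollary 4.** *Let $\delta$ be fixed. Under $(p_k)$, the variable $k/N^{1/4}$ converges in law to $2\Lambda(U)$, where $U$ has density proportional to $w(\rho_0+\rho_1)$. Also*
$$p_0=N^{-\frac{1+\tau}{16\tau}+o(1)},$$
*and $k_{\max}$ behaves as in Table 1.*

**Table 1.** The most probable annealed index at $m=1+\delta/\sqrt N$, for fixed $\delta$ and large $N$.

| Potentiality | $\delta\ge0$ | $\delta<0$ |
|---|---|---|
| $0<\tau<1/3$ | of order $N^{1/4}$ | of order $N^{1/4}$ |
| $\tau=1/3$ | $o(N^{1/4})$ | of order $N^{1/4}$ |
| $1/3<\tau<1$ | $0$ | $0$ |

For $\tau>1/3$, stable equilibria are therefore a vanishing fraction of the mean population, yet they outnumber the equilibria of any other single index.

For $\tau<1/3$ the toppling happens where $\langle\mathcal N_{\rm eq}\rangle\to1$. When $\tau$ is small this lets us remove the annealed approximation.

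**Corollary 5.** *If $\tau<1/15$ and $\xi>0$, then parts a) and b) of Theorem 3 also hold for the quenched distribution $(q_k)$ and its maximisers.*

## 3. Methods

Theorem 1 is proved in Appendix A. The generating functional of the particle system is a Pfaffian of two-particle functions. The probability that two particles bind is a complementary error function, and it turns into the error function in the joint eigenvalue density of $X_n$.

For the asymptotics we measure position by $u=(x-(1+\tau)\sqrt N)/\sigma$ and time in units of $\sigma^2$. The weight in (5) then becomes $w(u)$. Near the edge there are about $N^{1/4}$ particles per unit length, so almost all of them bind at once. The dimers move independently, and about $\Lambda_N(u)$ of them finish to the right of $u$. The few surviving monomers decide the parity of $k$. Their densities $\rho_0,\rho_1$ are computed in Appendix B, and the two ingredients are combined in Appendix C.

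This picture explains the value $\tau=1/3$. A monomer reaches a distant point $u>0$ with probability about $e^{-u^2/2}$. A dimer has half the variance and does so with probability about $e^{-u^2}$. The weight $w(u)e^{-u^2/2}$ is thus shared among about $N^{1/4}e^{-u^2}$ indices, and each receives
$$N^{-1/4}\exp\big[\tfrac12u^2-\tfrac\alpha2(u-\delta/\gamma)^2\big].$$
The exponent is concave for $\alpha>1$ and convex for $\alpha<1$, and $\alpha=1$ means $\tau=1/3$. Appendix D makes this argument precise.

## 4. Conclusions

For every fixed $\tau\in(0,1)$ stable equilibria eventually cease to be the largest annealed population, and beyond the transition the most probable index follows the same $3/2$ law as in [4]. The position and the nature of the toppling, however, depend on $\tau$.

We have not treated the weakly non-gradient limit $\tau\to1$, in which the jump must give way to the gradient scenario. The quenched statement is proved only for $\tau<1/15$ and $\xi>0$, and we do not claim that $1/15$ is optimal.

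## Appendix A. Monomers and dimers

### A.1. The joint eigenvalue density

Let $\omega(x)=e^{-x^2/(2(1+\tau))}$, $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and $Z_l=\sqrt{1+\tau}\,2^{l/2}\Gamma(l/2)$. We use the following result [14, 15]. The density of spectra of $X_n$ with real eigenvalues $x_1>\dots>x_r$ and an unordered set of $p$ pairs $c_j\pm id_j$, where $d_j>0$ and $r+2p=n$, is
$$\frac{|\Delta(\lambda)|}{Z_1\cdots Z_n}\prod_{i=1}^n\omega(\lambda_i)\prod_{j=1}^p2\operatorname{erfc}(d_j/\sigma). \tag{A.1}$$
Here $\lambda$ lists all $n$ eigenvalues. Singling out one real eigenvalue, as in [5, 7], gives
$$\Big\langle\sum_{x\in\mathbb R\cap\operatorname{spec}X_n}\Psi(x,\operatorname{spec}X_n\setminus x)\Big\rangle=\frac1{Z_n}\int\omega(x)\big\langle|\det(x-X_{n-1})|\,\Psi(x,\operatorname{spec}X_{n-1})\big\rangle dx. \tag{A.2}$$

### A.2. Two particles

Fix bounded continuous functions $f,g$. For particles started at $y_1>\dots>y_n$ and observed at time $t$, put
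$$U_n(t,y)=\Big\langle\prod_{\text{monomers}}f(x)\prod_{\text{dimers}}g(c)\Big\rangle .$$
These functionals determine the law of the configuration.

For two particles, $c=(y_1+y_2)/2$ and $d=(y_1-y_2)/2$ move as independent Brownian motions of variance $t/2$. Binding does not affect the motion of $c$, and it occurs by time $t$ with probability $\operatorname{erfc}(d/\sqrt t)$.

Let $G_0$ be an antisymmetric polynomial times $e^{-(y_1^2+y_2^2)/(2\nu)}$, where $\nu>0$. Let $G_t$ be its evolution under the heat semigroup of standard planar Brownian motion. We claim that
$$\int_{y_1>y_2}G_0U_2=\int_{x_1>x_2}G_t\,f(x_1)f(x_2)+\int_{\mathbb R}g(c)\int_0^\infty\frac2i\,G_t(c+id,c-id)\operatorname{erfc}\Big(\frac d{\sqrt t}\Big)\,\mathrm dd\,\mathrm dc. \tag{A.3}$$

The first term follows from the reflection principle. For the second, separate the variables $c$ and $d$, noting that the Jacobian is $2$. It remains to show that
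$$\int_0^\infty\phi_0(s)\operatorname{erfc}(s/\sqrt t)\,ds=\int_0^\infty\frac{\phi_t(is)}i\operatorname{erfc}(s/\sqrt t)\,ds, \tag{A.4}$$
where $\phi_0$ is an odd polynomial times $e^{-s^2/\nu}$ and $\phi_t$ is its convolution with the Gaussian of variance $t/2$.

By differentiation in $\nu$ it suffices to take $\phi_0=se^{-s^2/\nu}$. Then $\phi_t=(\frac\nu{\nu+t})^{3/2}se^{-s^2/(\nu+t)}$. Integration by parts gives
$$\int_0^\infty se^{-\theta s^2}\operatorname{erfc}(s/\sqrt t)\,ds=\frac{1-(1+\theta t)^{-1/2}}{2\theta},\qquad\theta>-1/t .$$
Taking $\theta=1/\nu$ and $\theta=-1/(\nu+t)$ shows that both sides of (A.4) equal $\frac\nu2\big(1-\sqrt{\nu/(\nu+t)}\big)$.

### A.3. Any number of particles

Form the antisymmetric matrix with entries $U_2(t,y_i,y_j)$ for $i<j$. If $n$ is odd, border it with a last column $U_1(t,y_i)$. We claim that $U_n$ is its Pfaffian. The verification follows the method of [12]. Retaining annihilated particles as passive ghosts is a device also used in [16].

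Each term of the Pfaffian is a product of solutions of the heat equation in disjoint variables. So the Pfaffian is a bounded solution in the chamber $y_1>\dots>y_n$. At $t=0$ it equals $\prod f(y_i)$.

At $y_i=y_{i+1}$, subtract row and column $i$ from row and column $i+1$. This factors the Pfaffian into $U_2(t,y_i,y_i)$, which is the expectation of $g$ for one dimer, and the Pfaffian of the other $n-2$ particles. Almost surely only one pair is involved in the first collision. Optional stopping at that collision and induction on $n$ prove the claim.

Let $P$ be antisymmetric and integrable on $\mathbb R^n$, and let $h=\lfloor n/2\rfloor$. Expanding the Pfaffian gives de Bruijn's identity
$$\int_{y_1>\dots>y_n}PU_n=\frac1{h!}\int_{\mathbb R^n}P(y)\prod_{j=1}^h\mathbf 1\{y_{2j-1}>y_{2j}\}\,U_2(t,y_{2j-1},y_{2j})\,[U_1(t,y_n)]\,dy, \tag{A.5}$$
where the bracketed factor is present only for odd $n$.

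Take for $P$ the antisymmetric extension of the density (4), so that $\nu=(1+\tau)^2/2$. Take $t=\sigma^2$, so that $\nu+t=1+\tau$. The heat evolution of $P$ is $\prod\omega(y_i)$ times an antisymmetric polynomial of degree at most $\binom n2$. It is therefore a constant multiple of $\Delta\prod\omega$.

Apply (A.3) to each pair in (A.5), and collect the terms in which $p$ pairs are dimers. The other variables recombine into an ordered integral, by (A.5) at $t=0$. The result is a constant times
$$\sum_p\frac1{p!}\int i^{-p}\Delta(\lambda)\prod_i\omega(\lambda_i)\prod_{l=1}^{n-2p}f(x_l)\prod_{j=1}^p2g(c_j)\operatorname{erfc}(d_j/\sigma).$$
Here $\lambda=(c_1+id_1,c_1-id_1,\dots,x_1,x_2,\dots)$, and the integral is over $x_1>x_2>\cdots$, $c_j\in\mathbb R$ and $d_j>0$. On this domain $i^{-p}\Delta=|\Delta|$. So this is the generating functional of (A.1), the constant being fixed by $f=g=1$. This proves the first assertion of Theorem 1.

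Formula (5) now follows from (3), from (A.2) with $n=N+1$, and from
$$\frac{x^2}{2(1+\tau)}-\frac{(x-m\sqrt N)^2}{2\tau}=\frac{Nm^2}2-\frac{(x-(1+\tau)m\sqrt N)^2}{2\tau(1+\tau)}.\qquad\square$$

## Appendix B. Monomer densities resolved by parity

Take $n=N+1$. Let $r_\epsilon(x)$ be the mean density of monomers for which the mass to the right is congruent to $\epsilon$ modulo $2$.

**Lemma B.** *For every $A_1$, uniformly in $|u|\le A_1\ell$,*
$$\sigma\,r_\epsilon\big((1+\tau)\sqrt N+\sigma u\big)\sim\rho_\epsilon(u).$$

### B.1. Exact formulae

Expanding the determinant shows that $h_l(x)=\langle\det(x-X_l)\rangle$ is the monic Hermite polynomial with $h_{l+1}=xh_l-\tau lh_{l-1}$. Put $\chi_l=\omega h_l/\sqrt{l!}$. The sign of $\det(x-X_N)$ is $(-1)^{K(x)}$, so (A.2) gives
$$r_0-r_1=\sqrt{N!}\,\chi_N/Z_{N+1}. \tag{B.1}$$

For a real eigenvalue $y$ of $X_N$ let $P_y(z)=\det(z-X_N)/(z-y)$. The signs of $P_y(y)$ alternate, starting with $+$ at the largest $y$. Hence
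$$|\det(x-X_N)|\,\mathbf 1\{K(x)\text{ odd}\}=\sum_{y>x}(y-x)P_y(x)\operatorname{sign}P_y(y).$$
We apply (A.2) twice and use the formula [17]
$$\big\langle\det(x-X_M)\det(y-X_M)\big\rangle=M!\sum_{l=0}^M\frac{1-\tau^{M-l+1}}{1-\tau}\,\frac{h_l(x)h_l(y)}{l!}$$
with $M=N-1$. Since $Z_NZ_{N+1}=2\sqrt{2\pi}(1+\tau)(N-1)!$, we obtain
$$r_1(x)=\frac1{2\sqrt{2\pi}(1-\tau^2)}\sum_{l=0}^{N-1}(1-\tau^{N-l})\,\chi_l(x)\int_x^\infty(y-x)\chi_l(y)\,dy. \tag{B.2}$$

### B.2. Asymptotics

The Plancherel–Rotach formula [18, Theorem 8.22.9] states that
$$h_l\big(\sqrt l\,(z^{-1}+\tau z)\big)\sim l^{l/2}z^{-l}e^{l\tau z^2/2}(1-\tau z^2)^{-1/2},$$
uniformly for $z$ in compact subsets of $(0,\tau^{-1/2})$. Expanding at $z=1$ gives
$$\chi_l\big((1+\tau)\sqrt l+\sigma u\big)\sim(2\pi/l)^{1/4}(1-\tau)^{-1/2}\varphi(u),\qquad|u|\le l^{1/10}. \tag{B.3}$$
With Stirling's formula, (B.1) and (B.3) yield $\sigma(r_0-r_1)\sim\varphi(u)/2$.

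In (B.2) put $v_l=(\sqrt N-\sqrt l)/\gamma$, so that $x=(1+\tau)\sqrt l+\sigma(u+v_l)$. The zeros of $h_l$ are real and at most $2\sqrt{\tau l}$, which is less than $x$. So each $\chi_l$ is positive and log-concave on $[x,\infty)$.

For $v_l\le\ell^2$ we use (B.3). Log-concavity makes the part of the $y$-integral beyond the range of (B.3) negligible.

For the remaining terms, the recurrence gives by induction $h_l(y)/h_{l-1}(y)\ge\sqrt l$ whenever $y\ge(1+\tau)\sqrt l$. Thus $\chi_l(y)$ increases with $l$ in this range, and the terms with $v_l>\ell^2$ sum to $O(e^{-c\ell^4})$. This is negligible, because $\rho_1(u)$ is bounded below by a power of $N$.

We are left with a Riemann sum of mesh $(2\gamma\sqrt N)^{-1}$, which gives
$$\sigma r_1\sim\frac{\sigma\gamma}{2(1-\tau)}\int_u^\infty\varphi(v)\int_v^\infty(v'-v)\varphi(v')\,dv'\,dv .$$
Since $\sigma\gamma=(1-\tau)/2$, the right side is $\rho_1(u)$. $\square$

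## Appendix C. Mean number of equilibria with index $k$

### C.1. Preliminaries

We use the units of Section 3. There are $N+1$ standard Brownian motions $B_i(t)$, $0\le t\le1$, with $B_i(0)=y_i$. Let $T_i$ be the binding time of particle $i$, and let $I_k$ be the expectation in (5). Since $D_Ne^{N\Sigma(m)}\sim\sqrt{2(1+\tau)/\tau}\,e^{\delta^2}$, we must prove that $I_k\sim J_k$.

A quantity is *negligible* if it is smaller than every power of $N^{-1}$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $R\prec S$, or $R=O_\prec(S)$, if for every $\eta>0$ we have $|R|\le N^\eta S$ w.o.p., simultaneously for all parameter values.

Laplace's method gives, as $u\to+\infty$,
$$\Lambda\asymp u^{-5/2}e^{-u^2},\qquad \rho_1\asymp u^{-3}e^{-u^2},\qquad\rho_0\asymp e^{-u^2/2},$$
$$(\ln\Lambda)'\sim(\ln|\Lambda'|)'\sim(\ln\rho_1)'\sim2(\ln\rho_0)'\sim-2u. \tag{C.1}$$
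As $u\to-\infty$,
$$2\Lambda\sim\tfrac{4\sqrt2}{3\pi}|\gamma u|^{3/2},\qquad|\Lambda'|\asymp|u|^{1/2},\qquad\rho_\epsilon\to\tfrac1{4\sqrt\pi}. \tag{C.2}$$

Define $u_j$ by $\Lambda_N(u_j)=j+1$. In the range of Theorem 2 we have $u_j=O(\ell)$, and hence $J_k\ge N^{-C}$ with $C=C(A,B,\tau)$.

There are at most $N+1$ monomers and $w\le1$. So we may discard events of negligible probability. We may also restrict $u$, in both $I_k$ and $J_k$, to a window $\mathcal W=[-A_1\ell,A_1\ell]$ with $A_1$ large. The same restriction and Lemma B already prove (7).

On $\mathcal W$ we have $\Lambda_N=N^{1/4+o(1)}e^{-u_+^2}$ and $|\Lambda'|/\Lambda=N^{o(1)}$, where $u_+=\max(u,0)$. The logarithmic derivatives of $w$, $\rho_\epsilon$ and $\Lambda'$ are $O_\prec(1)$ there.

Eigenvalue rigidity [19] states that the eigenvalues of an $n\times n$ GOE matrix, scaled to $[-2,2]$, all lie within $O_\prec(n^{-2/3})$ of the corresponding quantiles of the semicircle law. In our units, with $\bar y_i$ the quantiles,
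$$y_i-\bar y_i\prec N^{-1/6},\qquad\#\{i:\bar y_i>-v\}=\tfrac{4\sqrt2}{3\pi}(\gamma v)^{3/2}N^{1/4}+O(1)\quad(0\le v\le2\ell^3). \tag{C.3}$$
A union bound over dyadic times shows that w.o.p.
$$|B_i(t)-y_i|\le\ell^2\sqrt{t\vee N^{-1}}\qquad\text{for all }i\text{ and all }t\le1. \tag{C.4}$$

Let $\mathcal I=\{i:y_i>-\ell^3\}$, so that $|\mathcal I|\prec N^{1/4}$. By (C.4), w.o.p. no particle outside $\mathcal I$, free or bound, reaches $\mathcal W$.

### C.2. Almost all particles bind early

**Lemma C1.** *W.o.p. $n(t)=\#\{i\in\mathcal I:T_i>t\}\le5\ell^4/\sqrt t$ for all $0<t\le1$.*

*Proof.* By (C.3) and (C.4) we may assume that the monomers of $\mathcal I$ stay in an interval of length $2\ell^3$. Suppose that $M=n(s)\ge\ell^4/\sqrt\theta$, where $\theta\le1$. Group these monomers into disjoint pairs of neighbours. At least $M/3$ pairs have a gap of at most $\sqrt\theta$.

The two Brownian motions of such a pair meet within time $\theta$ with probability at least $\operatorname{erfc}(1/2)>0.4$, independently over pairs. If they meet, at least one of the two particles is bound by then. So $n(s+\theta)\le0.9M$, except with conditional probability $e^{-c\ell^4}$.

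Take $\theta_r=N^{-1}(0.9)^{-2r}$ and $s_r=\theta_0+\dots+\theta_{r-1}$. By induction, w.o.p. $n(s_r)\le2\ell^4/\sqrt{\theta_r}$ whenever $s_r\le1$. Since $s_{r+1}\le6\theta_r$, the lemma follows. $\square$

Put $t_0=\ell^{-12}$. Call a dimer *old* if it forms by time $t_0$, and call the remaining particles *young*. W.o.p. the set $\mathcal I$ contains at most $5\ell^{10}$ young particles, and at time $t_0$ they all lie to the left of $2\ell^{-4}$.

Let $\mathcal F$ be generated by the paths $B_i$ stopped at $T_i\wedge t_0$. Given $\mathcal F$, the old dimers move independently of each other and of the young particles. An old dimer $d$, formed at time $t_d$ and position $z_d$, finishes to the right of $u$ with probability
$$\pi_d(u)=Q\Big(\frac{u-z_d}{\sqrt{1-t_d}}\Big),\qquad Q=\tfrac12\operatorname{erfc}.$$
Define $V_N$ like $\Lambda_N$, with $Q(1-Q)$ in place of $Q$. On $\mathcal W$ we have $V_N\le\Lambda_N\prec V_N$ and $|V_N'|\le|\Lambda_N'|$.

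**Lemma C2.** *Uniformly on $\mathcal W$,*
$$\sum_d\pi_d=\Lambda_N\big(1+O_\prec(N^{-1/6})\big),\qquad\sum_d\pi_d(1-\pi_d)=V_N\big(1+O_\prec(N^{-1/6})\big),\qquad\max_d\pi_d\prec N^{-1/4}\Lambda_N .$$

*Proof.* Particles outside $\mathcal I$ contribute negligibly. Let $i\in\mathcal I$ belong to an old dimer $d$. By (C.4), the argument of $Q$ in $\pi_d$ differs from $u-y_i$ by at most $C\ell^3\sqrt{T_i\vee N^{-1}}\le C\ell^{-3}$. Both arguments exceed $u-C\ell^{-3}$, and there $Q$ and $|Q'|$ are $O(e^{-u_+^2})$. This proves the third assertion, and also
$$\pi_d-Q(u-y_i)\prec e^{-u_+^2}\sqrt{T_i\vee N^{-1}}.$$
By Lemma C1, the sum of these square roots is at most
$$|\mathcal I|N^{-1/2}+\int_{1/N}^1\frac{n(t)}{2\sqrt t}\,dt\prec1 .$$
The number of young particles in $\mathcal I$ is also $O_\prec(1)$. Therefore
$$\sum_d\pi_d=\tfrac12\sum_iQ(u-y_i)+O_\prec(e^{-u_+^2}).$$
By (C.3), replacing $y_i$ with $\bar y_i$ costs $O_\prec(N^{1/12}e^{-u_+^2})$. Replacing the resulting half-sum with the integral $\Lambda_N$ costs $O(e^{-u_+^2})$. This proves the first assertion. The same argument with $Q(1-Q)$ proves the second. $\square$

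### C.3. Proof of Theorem 2

Let $b_j(u)$ be the conditional probability, given $\mathcal F$, that exactly $j$ old dimers finish to the right of $u$. Let $Y(u)$ be the mass of young particles, free or bound, that finish there. Conditional independence gives
$$I_k=\Big\langle\sum_{\text{monomers }u}w(u)\sum_{r=0}^j\mathbf 1\{Y(u)=2r+\epsilon\}\,b_{j-r}(u)\Big\rangle. \tag{C.5}$$
W.o.p. $Y\le5\ell^{10}$ on $\mathcal W$. The density of monomers with $Y\equiv\epsilon$ modulo $2$ is given by Lemma B.

**Case $j\ge N^{1/100}$.** Let $W=\{u:|\Lambda_N(u)-j|\le N^{1/1000}\sqrt j\}$. On $\mathcal W$ we have $N^{-1/6}\Lambda_N\prec N^{-1/24}\sqrt{\Lambda_N}$. So by Lemma C2 and Bernstein's inequality, $b_{j-r}$ is negligible on $\mathcal W\setminus W$ for all $r\le5\ell^{10}$.

The interval $W$ has length $O_\prec(N^{-1/250})$. On it, $w$, $\rho_\epsilon$, $\Lambda_N'$ and $V_N$ are constant up to factors $1+O_\prec(N^{-1/250})$.

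A sum $S$ of independent Bernoulli variables, with mean $\mu$ and variance $s^2$, satisfies the local limit theorem [20]
$$\sup_j\big|\Pr(S=j)-s^{-1}\varphi((j-\mu)/s)\big|\le Cs^{-2}.$$
Take $s^2=V_N(u_j)$. With Lemma C2 we get, for $u\in W$ and $r\le5\ell^{10}$,
$$b_{j-r}(u)=\frac1s\,\varphi\Big(\frac{j-\Lambda_N(u)}s\Big)+O_\prec\big(N^{-1/250}j^{-1/2}\big).$$
The main term is deterministic and does not depend on $r$. Insert it in (C.5), use Lemma B, and integrate in the variable $\lambda=\Lambda_N(u)$. The Gaussian integrates to $1+o(1)$ and the error to $o(1)$. Hence
$$I_k\sim\frac{w(u_j)\rho_\epsilon(u_j)}{|\Lambda_N'(u_j)|}. \tag{C.6}$$
The same formula holds for $J_k$, because $\Pi_j$ is a probability density in $\lambda$ which is negligible outside $\Lambda_N(W)$.

**Case $j<N^{1/100}$.** By Bernstein's inequality the region $\Lambda_N>N^{1/50}$ contributes negligibly to $I_k$, and clearly also to $J_k$. In the rest of $\mathcal W$ we have $u\ge\ell/2$.

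Put $\tilde\pi_d=\pi_d/(1-\pi_d)$. Then $b_j=e_j(\tilde\pi)\prod_d(1-\pi_d)$, where $e_j$ is the elementary symmetric polynomial, and
$$0\le1-\frac{j!\,e_j(\tilde\pi)}{(\sum\tilde\pi_d)^j}\le\binom j2\frac{\max\tilde\pi_d}{\sum\tilde\pi_d}.$$
Lemma C2 therefore gives $b_{j'}\sim\Pi_{j'}(\Lambda_N)$ w.o.p., uniformly in $j'\le j$.

Suppose that a monomer finishes at $u$ and $Y(u)=y$. Then w.o.p. one young Brownian motion from $\mathcal I$ ends at $u$, and $y$ others have a sum of endpoints at least $yu$. By a union bound over their labels, the density of such monomers is at most $(\ell^{11}e^{-u^2/2})^{y+1}$. For $y=2r+\epsilon$ this is at most
$$\rho_\epsilon(u)\,\ell^{26}\big(\ell^{22}e^{-u^2}\big)^r. \tag{C.7}$$

By (C.7) and Lemma B, the monomers with $Y=\epsilon$ have density $(1+o(1))\rho_\epsilon$. So the term $r=0$ of (C.5) is $(1+o(1))J_k$.

For the other terms use $\Pi_{j-r}(\lambda)\le(j/\lambda)^r\Pi_j(\lambda)$ and $\ell^{22}e^{-u^2}j/\Lambda_N\le N^{-1/5}$. By (C.7) they sum to $o(J_k)$. This proves (6).

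**Large indices.** By Lemma C2 and Bernstein's inequality, w.o.p. the total mass to the right of $-A_1\ell$ is at most $3\Lambda_N(-A_1\ell)$. For larger $k$, the monomer counted in (5) lies outside $\mathcal W$. There $w$ is smaller than any prescribed power of $N^{-1}$, once $A_1$ is large. With (7) and (C.2), this proves the last assertion. $\square$

## Appendix D. The most probable index

By Theorem 2 it suffices to compare the numbers $J_k$ for $k\le BN^{1/4}\ell^{3/2}$, with $B$ large.

### D.1. The profile

In the variable $\lambda=\Lambda_N(u)$,
$$J_{2j+\epsilon}=\int_0^\infty H_\epsilon(\lambda)\Pi_j(\lambda)\,d\lambda,\qquad H_\epsilon=\frac{w\rho_\epsilon}{|\Lambda_N'|}. \tag{D.1}$$
We have $\int H_\epsilon\,d\lambda=O(1)$. Also $H_1\le H_0$, so $J_{2j+1}\le J_{2j}$.

Write $u=a\ell$. For $s<1/4$, the value $\lambda=N^s$ corresponds to $a=\sqrt{1-4s}+o(1)$. By (C.1) and (C.2), locally uniformly in $a$,
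$$\ell^{-2}\ln H_0=\Theta(a)-1+o(1),\qquad\Theta(a)=\tfrac12\big[a_+^2-\alpha(a-\xi)^2\big]. \tag{D.2}$$
Uniformly in $a\ge1/2$,
$$\frac{d\ln H_\epsilon}{d\ln\lambda}=\tfrac12\big[\epsilon-1+\alpha(1-\xi/a)\big]+o(1). \tag{D.3}$$
At $a=1$ the right side of (D.3) tends to $\beta-1+\epsilon/2$.

Fix a small $\eta>0$. If $j\ge N^\eta$, concentration of $\Pi_j$ gives, as in (C.6),
$$J_{2j+\epsilon}\sim H_\epsilon(j+1). \tag{D.4}$$
If $j<N^\eta$, the range $\lambda>N^{2\eta}$ is negligible in (D.1).

### D.2. Proof of Theorem 3

**Part d).** Let $\beta>0$. By (D.3), $H_\epsilon(\lambda)/H_\epsilon(1)\to\lambda^{\beta-1+\epsilon/2}$. This ratio is at most $\lambda^{c-1}$ on $(0,1]$ for some $c>0$, and it lies between $\lambda^{-C}$ and $\lambda^C$ on $[1,N^{2\eta}]$. For fixed $j$, dominated convergence gives
$$J_{2j+\epsilon}\sim H_\epsilon(1)\,\Gamma(j+\beta+\epsilon/2)/j!\,.$$
Since $H_1(1)/H_0(1)=N^{-1/8+o(1)}$, part d) follows.

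The same bounds give $J_{2j}=H_0(1)N^{O(\eta)}$ for $j<N^\eta$. Combine this with (D.4) and let $\eta\to0$. For $\beta>0$ we obtain, uniformly in $j$,
$$\ell^{-2}\ln J_{2j}=\Theta(u_j/\ell)-1+o(1). \tag{D.5}$$

**The maximum of $\Theta$ on $(-\infty,1]$.** If $\alpha>1$, then $\Theta$ is strictly concave. Its maximiser is $\xi$ for $\xi\le0$, is $\alpha\xi/(\alpha-1)=\xi/\xi_c$ for $0\le\xi\le\xi_c$, and is $1$ for $\xi\ge\xi_c$.

If $\alpha\le1$ and $\xi>0$, then $\Theta$ is strictly increasing. If $\alpha\le1$ and $\xi\le0$, convexity on $[0,1]$ leaves two candidates,
$$\Theta(\xi)=0\qquad\text{and}\qquad\Theta(1)=\tfrac12\big[1-\alpha(1-\xi)^2\big].$$
So for $\alpha\le1$ the unique maximiser is $1$ when $\xi>\xi_c$ and $\xi$ when $\xi<\xi_c$.

**Parts b) and c).** Here $\xi<\xi_c<1$, so $\beta>0$ and (D.5) applies. At $k_{\max}$, the ratio $u_j/\ell$ therefore converges to the maximiser of $\Theta$. Now use $j+1=\Lambda_N(u_j)$ with (C.1) and (C.2).

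**Part a).** Here $\xi>\xi_c\ge1-1/\alpha$, so $\beta<1$. Choose $\beta'\in(\max(\beta,0),1)$. By (D.3), for small $\eta$ the function $\lambda^{1-\beta'}H_0$ decreases on $L=[N^{-2\eta},N^{2\eta}]$. The ratio $\Pi_j/\Pi_0$ increases. Chebyshev's association inequality thus gives, for $j\ge1$,
$$\frac{\int_LH_0\Pi_j}{\int_LH_0\Pi_0}\le\frac{\int_L\lambda^{\beta'-1}\Pi_j}{\int_L\lambda^{\beta'-1}\Pi_0}\le(1+o(1))\frac{\Gamma(j+\beta')}{j!\,\Gamma(\beta')}\le\beta'+o(1).$$
To the left of $L$ we have $\Pi_j\le N^{-2\eta}\Pi_0$. Hence $J_{2j}\le(\beta'+o(1))J_0$ for $1\le j<N^\eta$. Also $J_1=o(J_0)$, because $\rho_1/\rho_0\to0$ as $u\to\infty$.

For $j\ge N^\eta$, the ratio $u_j/\ell$ stays away from $1$, the unique maximiser of $\Theta$. Since $J_0\ge cH_0(1)$, (D.2) and (D.4) give $J_{2j}=o(J_0)$ uniformly. The remaining odd indices are covered by $J_{2j+1}\le J_{2j}$. $\square$

### D.3. Proof of Corollary 4

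Summing (D.4) over $j$ and dividing by the integral in (7) gives the limit law. Fixed $\delta$ means $\xi=0$. So (D.5) gives $J_0=N^{-(1+\alpha)/8+o(1)}$, which is the stated exponent of $p_0$. For $\tau>1/3$ we have $\xi_c<0$, and Theorem 3a) gives $k_{\max}=0$.

For $\tau\le1/3$, note that $N^{1/4}H_0=w\rho_0/|\Lambda'|$ is a positive continuous function of $u$ that does not depend on $N$. It tends to $0$ as $u\to-\infty$. As $u\to+\infty$ it has the order
$$u^{3/2}\exp\big[\tfrac12(1-\alpha)u^2+\alpha\delta u/\gamma\big].$$

If $\alpha>1$, or if $\alpha=1$ and $\delta<0$, this function vanishes at both ends. Then by (D.1), $N^{1/4}J_k\to0$ whenever $k/N^{1/4}$ tends to $0$ or to $\infty$. By (D.4) it stays bounded below when $k\asymp N^{1/4}$. So $k_{\max}\asymp N^{1/4}$.

If $\alpha=1$ and $\delta\ge0$, the function tends to infinity as $u\to+\infty$. Then (D.4) shows that $k_{\max}=o(N^{1/4})$. $\square$

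### D.4. Proof of Corollary 5

Almost surely $|\mathbf F(\mathbf x)|=o(|\mathbf x|)$, so $\mathcal N_{\rm eq}\ge1$ by Brouwer's theorem. Hence $q_k\le\langle\mathcal N_k\rangle$. By (3),
$$\sum_k(-1)^k\langle\mathcal N_k\rangle=(m\sqrt N)^{-N}\langle h_N(x)\rangle=1 .$$
It follows that
$$\sum_k\big(\langle\mathcal N_k\rangle-q_k\big)=\langle\mathcal N_{\rm eq}\rangle-1=2\sum_{k\text{ odd}}\langle\mathcal N_k\rangle. \tag{D.6}$$
We drop the common prefactor in (6) from all counts. By Lemma B, for $\xi>0$ the right side of (D.6) is
$$(2+o(1))\int w\rho_1\,du=e^{-\ell^2(E_1+o(1))},\qquad E_1=\min_a\Big[\frac\alpha2(a-\xi)^2+a^2\Big]=\frac{\alpha\xi^2}{\alpha+2}.$$

First let $0<\xi<\xi_c$. Put $a=\xi/\xi_c$ and $j_*=N^{(1-a^2)/4}$. By (D.5), the indices $2j$ with $j_*\le j\le2j_*$ carry a total count $e^{-\ell^2(E_0+o(1))}$, where
$$E_0=a^2-\Theta(a)=\frac{\alpha(\alpha+1)\xi^2}{2(\alpha-1)^2}.$$
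The inequality $E_0<E_1$ is equivalent to $\alpha>7$, that is, to $\tau<1/15$. By (D.6), one of these indices then has $q_k\ge\frac12\langle\mathcal N_k\rangle$. Since $q_k\le\langle\mathcal N_k\rangle$ for every $k$, (D.5) forces $u_j/\ell\to a$ at any maximiser of $q_k$. This is part b).

Now let $\xi>\xi_c$. Then $J_0\ge e^{-\ell^2(E_0+o(1))}$, where now
$$E_0=\min_{a\ge1}\tfrac12\big[\alpha(a-\xi)^2+a^2\big].$$
At $\xi=\xi_c$ this agrees with the previous value, so $E_1-E_0>0$ there. Moreover,
$$\frac{d(E_1-E_0)}{d\xi}=\alpha\Big[\max\Big(1,\frac{\alpha\xi}{\alpha+1}\Big)-\frac{\alpha\xi}{\alpha+2}\Big]>0 .$$
So $E_0<E_1$ for all $\xi>\xi_c$, and (D.6) gives $q_0\sim\langle\mathcal N_0\rangle$. Part a) for $(q_k)$ follows from part a) for $(p_k)$. $\square$
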